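# Bounded Information Loss under Anonymization-Based Attacks: A Sharp Threshold for *m*-Confidentiality

Claude

*Autonomous unpublished manuscript*

An anonymization algorithm that avoids unnecessary generalization leaks information to an adversary who knows how it works. Existing defenses come without a bound on information loss relative to the optimum. In this article, we determine when such a bound is possible, for tree taxonomies and an adversary who knows the algorithm and has an exchangeable prior. Let $\kappa=(e-1)/(e-2)\approx2.392$. For each fixed $\varepsilon>0$, we give an expected polynomial-time algorithm that is $m$-confidential and changes no sensitive value. On every table with $d$ quasi-identifier attributes that has an $l$-diverse generalization, where $l\ge(1+\varepsilon)\kappa m$, its expected loss is $O(md)$ times that of the best such generalization. Under suppression, this bound holds on every run. The constant $\kappa$ is optimal: for integers $m\le l\le\kappa m-2$, no $m$-confidential algorithm has any finite ratio. For $l=O(m)$, the linear dependence on $m$ is also optimal among bounds that hold on every run.

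Additional Key Words and Phrases: data publishing, minimality attack, transparent anonymization, $l$-diversity, approximation algorithms

## 1. INTRODUCTION

A publisher of personal records often divides them into groups and generalizes the *quasi-identifier* (QID) within each group. A group is *$l$-diverse* if no sensitive value occupies more than a $1/l$ fraction of it [Machanavajjhala et al. 2007]. Wong et al. [2009] showed that this does not limit the adversary's confidence to $1/l$, because the algorithm's decision to generalize is itself evidence. They introduced *$m$-confidentiality*, which bounds the confidence by $1/m$ after such evidence is taken into account. Their main positive result, Theorem 4 of that article, states that their algorithm MASK generates $m$-confidential data.

MASK alters sensitive values, may refuse to publish, and has no bound on its loss. Xiao, Tao, and Koudas [2010] later gave algorithms that keep the sensitive values and provably resist an adversary who knows the whole algorithm. Their information loss is evaluated by experiment. We ask whether an algorithm with this protection can also be provably close to optimal on every table.

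### 1.1 The Need for Slack

Let $m=2$. Consider a table with four people whose QID is $q1$ and $4t$ people whose QID is $q2$, where $t$ is large. Exactly $t$ people have HIV, and all other diseases are distinct. The class $q2$ is always 4-diverse.

Suppose that an algorithm loses at most a finite multiple of what the best 4-diverse generalization loses. Table I shows what it must do.

Table I. Decisions Forced by a Finite Approximation Ratio

| HIV cases in $q1$ | Generalize? | Reason |
|---|---|---|
| 0 or 1 | never | the optimal loss is zero |
| 2 | optional | $q1$ is 2-diverse but not 4-diverse |
| 3 or 4 | always | $q1$ is not 2-diverse |

An adversary who sees any generalization learns that $q1$ has at least two HIV cases. As $t$ grows, the resulting confidence that a given member of $q1$ has HIV is at least $37/67-o(1)$, which exceeds $1/2$.

Thus a 2-confidential algorithm cannot compete with the best 4-diverse generalization, let alone the best 2-diverse one. We shall see that it can compete with the best 5-diverse one.

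### 1.2 Contributions

Let $\mathrm{OPT}_l(T)$ be the least loss of an $l$-diverse local recoding of $T$, and put
$$\kappa=\frac{e-1}{e-2}.$$
Throughout, the $d$ QID attributes have tree taxonomies. The adversary knows all QIDs and the algorithm, and has an exchangeable prior on the sensitive values.

First, for $0<\varepsilon\le1$ and $l\ge(1+\varepsilon)\kappa m$, we give an expected polynomial-time algorithm with the following properties (Theorems 3 and 4).

- It is $m$-confidential, changes no sensitive value, and publishes every table that has an $m$-diverse generalization.
- Its expected loss is $O(\varepsilon^{-10}md)\cdot\mathrm{OPT}_l(T)$ whenever $T$ has an $l$-diverse generalization.
- Under suppression, its loss on such a table is $O(\varepsilon^{-5}md)\cdot\mathrm{OPT}_l(T)$ on every run.

To our knowledge, this is the first multiplicative guarantee on information loss for an algorithm that is $m$-confidential against this adversary.

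Second, we show that $\kappa$ cannot be lowered. For integers $m\le l\le\kappa m-2$, no finite ratio is possible, whatever the running time (Theorem 1). Every $l>\kappa m$ admits a finite ratio, so at most two integer values of $l$ are undecided for each $m$.

Third, we show that a ratio holding on every run is at least $m^2/l$ for integer $l$ (Theorem 2). Our bound for suppression therefore has the optimal dependence on $m$ when $l=O(m)$.

Fourth, for global recoding of a single attribute, we show that the exactly optimal $l$-diverse recoding is $m$-confidential when $l\ge\kappa m$ (Theorem 5).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 explains where $\kappa$ comes from and gives the lower bounds. Section 5 presents the algorithm, and Section 6 concludes. The proofs are in the Appendix.

## 2. RELATED WORK

Attacks that use knowledge of the algorithm were identified by Wong et al. [2009], whose work first appeared in 2007, and by Zhang et al. [2007]. When MASK distorts values, the proof of its guarantee argues that the adversary cannot recover the originals, but it does not compute a posterior.

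Xiao, Tao, and Koudas [2010] formalized that posterior under the name *transparent $l$-diversity*, and we use their requirement. A small example in the spirit of their critique shows the difference. Take $k=m=2$ in MASK, two QID classes of two people each, and a uniform prior on who has HIV. MASK reports one case per class for the four tables with counts $(1,1)$ and for the four with counts $(2,1)$ or $(1,2)$. The posterior is then $5/8$.

The algorithms Tailor, Ace, and Hybrid of Xiao, Tao, and Koudas meet the transparent requirement. Other defenses include look-ahead [Jin et al. 2011] and the $k$-jump strategy [Liu et al. 2015]. We know of no approximation ratio for any of them. Cohen [2022] gives further attacks on minimal generalizations.

The closest privacy analysis is that of Cormode et al. [2010]. They show that, for certain symmetric algorithms and for a greedy grouping algorithm, the minimality attack raises the adversary's confidence by only a constant factor. The idea that constant slack can absorb the attack is theirs, and Lemma 1 is a bound of this kind. We identify the slack that every algorithm with a finite ratio needs, and attain it together with a bound on the loss.

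Approximation algorithms are known when attacks by mechanism are not considered. Xiao, Yi, and Tao [2010] obtain the ratio $ld$ for $l$-diversity under suppression. Li et al. [2010] obtain the ratio 2 for the maximum cluster radius. Our ratio has the same order as the former, but is measured against a stricter diversity requirement. Theorem 1 shows that this change of benchmark is unavoidable.

Our algorithm borrows top-down splitting from Mondrian [LeFevre et al. 2006] and random selection within each sensitive value from Anatomy [Xiao and Tao 2006]. It also uses geometrically separated scales [Bartal 1996] and geometric noise, a standard tool of differential privacy [Dwork et al. 2006; Ghosh et al. 2009].

## 3. PROBLEM DEFINITION

A table $T$ is a set of individuals. Individual $i$ has $d$ QID values and a sensitive value $s_i$. For now every value is protected; Section 5.2 relaxes this.

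For a nonempty set $G\subseteq T$, let $c_v(G)$ be the number of members with value $v$, and put
$$c(G)=\max_v c_v(G),\qquad f(G)=c(G)/|G|.$$
For real $l\ge1$, the set $G$ is *$l$-diverse* if $f(G)\le1/l$. Disjoint unions of $l$-diverse sets are $l$-diverse. Hence $T$ has a partition into $l$-diverse groups exactly when $f(T)\le1/l$. We then call $T$ *$l$-eligible*.

*Definition 1 (Information Loss).* The values of each QID attribute are the leaves of a rooted tree. Each node has a cost, which is zero at the leaves and does not decrease toward the root. Let $\mathrm{cost}_j(G)$ be the cost of the nearest common ancestor of the values of attribute $j$ in $G$. The loss of a partition $\Pi$ is
$$\mathrm{Loss}(\Pi)=\sum_{G\in\Pi}|G|\sum_{j=1}^d\mathrm{cost}_j(G).$$
$\mathrm{OPT}_l(T)$ is the least loss of a partition of $T$ into $l$-diverse groups.

Up to division by $|T|$, this includes the weighted coverage measure of Wong et al. [2009, Definition 7] for tree taxonomies. *Suppression* is the case in which every tree has height one and root cost 1.

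A *release* is a partition of the individuals together with the true multiset of sensitive values in each group. Both the generalized table and the bucketized tables can be computed from it.

*Definition 2 ($m$-Confidential Algorithm).* Let $m\ge2$ be an integer. Consider a randomized algorithm that outputs a release for every $m$-eligible table. Fix the QIDs and the multiset of sensitive values of such a table, and assign these values to the individuals uniformly at random. The algorithm is *$m$-confidential* if, for every such choice,
$$\Pr[s_i=v\mid O]\le1/m$$
for all $i$, all $v$, and all releases $O$ of positive probability. The left side is the *credibility*.

A release determines the overall multiset. The credibility is therefore the posterior under any exchangeable prior, including the usual random-worlds prior. Priors that correlate QIDs with sensitive values [Kifer 2009] are outside the model.

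We use two simple facts.

- **(F1)** To bound the credibility, we may reveal additional information to the adversary. The original posterior is an average of the refined ones.
- **(F2)** Every group released by an $m$-confidential algorithm is $m$-diverse. Indeed, the credibilities of $v$ in a group average to its frequency there.

By (F1), our guarantee also holds when the adversary knows only a superset of the individuals. By (F2), only $m$-eligible tables can be released at all.

*Definition 3 (Ratio).* Let $l\ge m$. An algorithm has *expected ratio* $\alpha$ against $l$ if its expected loss is at most $\alpha\,\mathrm{OPT}_l(T)$ on every $l$-eligible table $T$. It has *sure ratio* $\alpha$ if this bound holds with probability 1.

The table in Definition 3 is arbitrary, and the only randomness is that of the algorithm. Since $\mathrm{OPT}_l$ is nondecreasing in $l$, a ratio against $l$ is also a ratio against every larger parameter.

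## 4. CREDIBILITY: SOURCE OF THE THRESHOLD

### 4.1 One Failed Test

The following lemma bounds what an adversary gains by learning that a diversity test has failed.

LEMMA 1. *Let $P$ be a set of $k$ individuals with random values, let $0<\theta<1$, and fix $i\in P$ and a value $v$. Let $E$ be an event containing $\{f(P)>\theta\}$. Suppose that the joint law of the values and the indicator of $E$ is invariant under permutations of $P$, and that*

1. *$\Pr[s_i=v]\le\theta$;*
2. *$\Pr[s_i=v\mid(s_j)_{j\in P\setminus\{i\}}]\le\theta$ whenever more than $\theta k$ of the other values equal $v$.*

*If $\Pr[E]>0$, then $\Pr[s_i=v\mid E]\le\kappa\theta$.*

The constant $\kappa$ is the mean of a Poisson variable of mean 1 conditioned to be at least 2. This is the limiting form of the example in Section 1.1.

### 4.2 Attack Conditions

For an integer $l\ge2$, let $\pi(l)=\mathbb E[B\mid B\ge2]/l$, where $B\sim\mathrm{Bin}(l,1/l)$.

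THEOREM 1. *Let $2\le m\le l<3m$ be integers with $\pi(l)>1/m$. No $m$-confidential algorithm has a finite expected ratio against $l$, even for one attribute under suppression. The hypothesis holds whenever $m\le l\le\kappa m-2$, and also for $(m,l)=(2,4)$.*

Two obstacles remain above the threshold.

THEOREM 2. *Let $2\le m\le l$ be integers, and consider an $m$-confidential algorithm for one attribute under suppression.*

*(a) Any sure ratio that it has against $l$ is at least $m^2/l$.*

*(b) If it gives each release the same probability on all tables consistent with that release, then it has no finite expected ratio against $l$.*

Part (b) says that an algorithm with a finite ratio must leak something through its decisions. The task is to control how much.

## 5. ALGORITHM

We split the table from the top down and stop when a diversity test fails. If the two parts have comparable sizes, we publish their union and charge its cost to the part that failed.

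The difficult case is a small failing part $R$ next to a much larger part $H$. Their union may be far too costly, so we dilute $R$ with a few members of $H$. Both the number and the values of these members could disclose the contents of $R$. We choose them so that, apart from the failed test, the adversary learns almost nothing about any one member of $R$.

Fix rational $\varepsilon\in(0,1]$ and rational $l$ with $(1+\varepsilon)\kappa m\le l\le5m$. Other parameters reduce to these by decreasing $\varepsilon$ slightly and decreasing $l$. Put
$$\delta=\frac{\varepsilon}{50},\qquad \eta=\frac{1+\delta}{l},\qquad \theta=(1+8\delta)\eta,\qquad A=\frac{16}{\delta^{5}},\qquad \Gamma=2A+1.$$
Since $\delta\le1/50$, we have
$$2\eta\le\kappa\theta\le\frac1m,\qquad \frac{\eta}{1-3\delta}\le\frac{(1+\delta)\eta}{(1-\delta)^2(1-4\delta)}\le\theta. \tag{1}$$

Let $\rho(i,i')$ be $\max_j\mathrm{cost}_j(\{i,i'\})$, rounded up to an integer power of $\Gamma$ if it is positive. Because the taxonomies are trees,
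$$\rho(i,i'')\le\max\{\rho(i,i'),\rho(i',i'')\}.$$
Thus, for each power $w$ of $\Gamma$, the relation $\rho<w$ divides $T$ into classes, which we call *$w$-cells*.

The *level* of a set is the largest value of $\rho$ on it. The nearest common ancestor of a set of leaves is that of some pair of them, so
$$\mathrm{level}(G)/\Gamma\le\sum_j\mathrm{cost}_j(G)\le d\cdot\mathrm{level}(G). \tag{2}$$

The publisher runs SPLIT$(T)$.

---

**Algorithm 1: SPLIT$(G)$**

1. Let $w=\mathrm{level}(G)$. If $w=0$ or $f(G)>\eta$, publish $G$ as a group and return.
2. List the nonempty intersections $C_1,\dots,C_p$ of $G$ with the $w$-cells by nondecreasing size, breaking ties by a fixed order of the cells. Let $j$ be the smaller of $p-1$ and the first index at which the cumulative size exceeds $\delta|G|$. Put $R=C_1\cup\dots\cup C_j$ and $H=G\setminus R$.
3. If $f(R)\le\theta$ and $f(H)\le\theta$, run SPLIT$(R)$ and SPLIT$(H)$ with independent coins, and return.
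4. If $|R|>\delta|G|$, publish $G$ as a group and return.
5. Publish $K=\mathrm{DILUTE}(R,H)$ as a group. If $K\ne G$, run SPLIT$(G\setminus K)$.

---

In Step 4 we have $|H|\ge|C_j|\ge|R|-\delta|G|$, so both parts have size greater than $\delta|G|$. In Step 5 we have $H=C_p$ and $f(H)\le\eta/(1-\delta)\le\theta$. Hence, when $|R|\le\delta|G|$, the test in Step 3 fails exactly when $f(R)>\theta$.

In the next procedure, $G=R\cup H$, $n=|G|$, $k=|R|$, and $n_v=c_v(G)$. A value is *common* if $n_v>\delta\eta n$ and *rare* otherwise. Let $n_{\rm rare}$ be the number of members of $G$ with rare values.

---

**Algorithm 2: DILUTE$(R,H)$**

1. Put $b=\lceil\max\{\eta k/\delta,\ \delta^{-3}\}\rceil$. Draw $Z$ with $\Pr[Z=z]=\delta(1-\delta)^z$ for $z=0,1,\dots$. Set
$$L=\min\{\max\{c(R),b\}+Z,\ k+b\},\qquad N=L/\eta.$$
2. If $n<4N/\delta$, set $\mu_v=n_v$ for all $v$ and return $K=G$.
3. Put $\tau=N/n$. For common $v$, set $\mu_v=L$. For rare $v$, independently draw $B_v\sim\mathrm{Bin}(n_v-c_v(R),\tau)$ and set
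$$\mu_v=\min\{L,\ c_v(R)+B_v\}.$$
Repeat these draws, keeping $L$ fixed, until $\left|\sum_{v\text{ rare}}\mu_v-\tau n_{\rm rare}\right|\le2\delta N$.
4. For each $v$, choose uniformly $\mu_v-c_v(R)$ members of $H$ with value $v$. Return the union $K$ of $R$ and the chosen members.

---

The noise in $L$ hides the largest count in $R$. Common values are padded to a fixed count, and rare values are hidden in a random sample. The cap $L$ keeps the group diverse even when the sample is unbalanced.

### 5.1 Analysis

We begin with two properties of DILUTE.

LEMMA 2. *Suppose that $f(G)\le\eta$ and $1\le k\le\delta n$. For every assignment of the values, the following hold.*

*(a) Given $L$, each attempt in Step 3 succeeds with probability at least $1-\delta$, and Step 4 is feasible.*

*(b) We have $f(K\setminus R)\le\theta$. If $K\ne G$, then $f(G\setminus K)\le2\eta$.*

*(c) We always have $|K|\le8lk/\delta^4$. If $f(R)>\theta$, then $\mathbb E|K|\le8l\,c(R)/\delta^4$.*

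LEMMA 3. *Under the same hypotheses, arrange the values uniformly on $G$ and run DILUTE whether or not $f(R)>\theta$. For every $i\in R$ and every $v$,*
$$\Pr\big[s_i=v\ \big|\ L,\ \mu,\ (s_j)_{j\in R\setminus\{i\}}\big]\le\theta.$$

5.1.1 *$m$-Confidentiality.* Lemma 3 lets us apply Lemma 1 even after the adversary has seen the diluted group. The factor $\kappa$ is paid only once, however deep the recursion goes.

THEOREM 3. *Algorithm SPLIT is $m$-confidential.*

5.1.2 *Information Loss.* Removing members from $H$ can cause new failures further down. The gap $\Gamma$ between levels makes the cost of these failures a convergent series.

THEOREM 4. *Let $T$ be $l$-eligible.*

*(a) For arbitrary tree taxonomies, the expected loss of SPLIT is at most*
$$4A\Gamma\,ld\cdot\mathrm{OPT}_l(T)=O(\varepsilon^{-10}md)\cdot\mathrm{OPT}_l(T).$$

*(b) Under suppression, its loss on every run is at most*
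$$34\delta^{-5}ld\cdot\mathrm{OPT}_l(T)=O(\varepsilon^{-5}md)\cdot\mathrm{OPT}_l(T).$$

By Theorem 2(a), every sure ratio against $l\le5m$ is at least $m/5$. For fixed $\varepsilon$ and one attribute under suppression, the best sure ratio is therefore $\Theta(m)$. For $m=2$ we have $2\kappa<5$, so Theorems 1, 3, and 4 show that 5 is the smallest integer benchmark admitting a finite ratio.

5.1.3 *Complexity.* Each call publishes a nonempty group or divides its set into two nonempty parts, so there are at most $2|T|$ calls. Cells and counts can be computed in polynomial time, and all coins have rational probabilities. By Lemma 2(a), DILUTE makes fewer than two attempts on average. The expected running time is therefore polynomial.

### 5.2 Extensions

*Global recoding.* For one attribute, a *cut* is a set of taxonomy nodes that meets every root-to-leaf path once. It defines a global recoding by replacing each value with its ancestor in the cut. No dilution is needed in this setting.

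THEOREM 5. *Let $d=1$ and $l\ge\kappa m$. Starting from the root, replace a node by its children whenever all its nonempty child groups are $l$-diverse. This algorithm is $m$-confidential. On every $l$-eligible table it has the least loss among $l$-diverse cuts.*

In this setting, then, the near-to-minimality attack of Wong et al. [2009] fails once the diversity requirement is strengthened by the factor $\kappa$.

*Sensitive value sets.* Suppose that only certain disjoint sets of values need protection. Label each protected tuple by its set, and give the remaining tuples distinct dummy labels in uniformly random order. Run SPLIT on the labels and publish the true multisets.

The labels are uniformly arranged, so Theorem 3 applies to them. Given the labels and their release, the law of the true multisets depends only on how many tuples of each kind each group contains. The true multisets therefore reveal nothing more about the labels. The benchmark in Theorem 4 becomes the best partition in which every group has size at least $l$ and every protected set has frequency at most $1/l$.

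## 6. CONCLUSION

For tree taxonomies and exchangeable priors, protection against an adversary who knows the algorithm is compatible with a multiplicative bound on information loss. The benchmark must be more diverse than the confidentiality target, and the necessary and sufficient factor is asymptotically $(e-1)/(e-2)$.

The results are theoretical. The constants in Theorem 4 are large, and we have made no empirical study. The lower bound on the ratio concerns guarantees that hold on every run, so a smaller expected ratio may be possible. It is also open whether a sure ratio of $O(md)$ can be attained for arbitrary tree taxonomies.

## APPENDIX: PROOFS OF LEMMAS AND THEOREMS

**PROOF OF LEMMA 1.** Put $\lambda=\theta k$. If $\lambda<1$, then $f(P)\ge1/k>\theta$. In that case $E$ is certain and condition 1 suffices.

Assume $\lambda\ge1$. Let $X=c_v(P)$ and $a=\lfloor\lambda\rfloor+1$, and let $X'$ count $v$ in $P\setminus\{i\}$. By symmetry,
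$$\Pr[s_i=v,\ X'=x]=\tfrac{x+1}{k}\Pr[X=x+1],$$
$$\Pr[s_i\ne v,\ X'=x]=\tfrac{k-x}{k}\Pr[X=x].$$
For $a\le x<k$, condition 2 therefore gives
$$\Pr[X=x+1]\le\frac{k-x}{x+1}\cdot\frac{\theta}{1-\theta}\Pr[X=x]\le\frac{\lambda}{x+1}\Pr[X=x].$$

Let $Y$ be Poisson with mean $\lambda$. We have shown that $\Pr[X=x]/\Pr[Y=x]$ is nonincreasing for $x\ge a$. Reweighting a distribution by a nonincreasing function cannot raise its mean. Hence, if $\Pr[X\ge a]>0$,
$$\mathbb E[X\mid X\ge a]\le\mathbb E[Y\mid Y\ge a]=\lambda\left(1+\frac{\Pr[Y=a-1]}{\Pr[Y\ge a]}\right).$$
Since $\lambda\ge a-1\ge1$,
$$\frac{\Pr[Y\ge a]}{\Pr[Y=a-1]}=\sum_{j\ge1}\prod_{h=1}^j\frac{\lambda}{a-1+h}\ge\sum_{j\ge1}\frac1{(j+1)!}=e-2.$$
Thus $\mathbb E[X\mid X\ge a]\le\kappa\lambda$.

The event $E$ contains $\{X\ge a\}$, and $X\le\lambda$ on the rest of $E$. So $\mathbb E[X\mid E]\le\kappa\lambda$. By symmetry, $\Pr[s_i=v\mid E]=\mathbb E[X\mid E]/k\le\kappa\theta$. □

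**PROOF OF THEOREM 1.** Take $l$ individuals with QID $q1$ and $tl$ with QID $q2$, where $t\ge l$. Let $v$ occur $t$ times and every other value once. Every arrangement is $l$-eligible, and its class $q2$ is $l$-diverse.

Arrange the values uniformly. Let $X$ count $v$ in $q1$, and let $F$ be the event that the release has positive loss. Suppose that the algorithm has a finite expected ratio.

If $X\le1$, then $\mathrm{OPT}_l=0$, so $F$ has conditional probability zero. If $F$ does not occur, then $q1$ is a union of released groups, and (F2) gives $X\le l/m$. Thus $X\ge3$ forces $F$. So does $X=l$, which shows that $\Pr[F]>0$.

The law of $X$ given $F$ is therefore obtained from its law given $X\ge2$ by possibly reducing the weight of $X=2$. Together with $m$-confidentiality, this gives
$$l/m\ge\mathbb E[X\mid F]\ge\mathbb E[X\mid X\ge2].$$
As $t\to\infty$, the law of $X$ tends to $\mathrm{Bin}(l,1/l)$. The right side tends to $l\pi(l)>l/m$, a contradiction.

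For the last assertion, put $r=(1-1/l)^{l-1}\ge1/e$. Then
$$l\pi(l)=\frac{1-r}{1-(2-1/l)r}\ge\frac{e-1}{e-2+1/l},$$
because the middle expression increases with $r$. Hence
$$\pi(l)\ge\frac{\kappa}{l+1/(e-2)}>\frac{\kappa}{l+2},$$
which is at least $1/m$ when $l\le\kappa m-2$. Finally, $\pi(4)=37/67>1/2$. □

**PROOF OF THEOREM 2.** Take $2l$ individuals with QID $q1$ and $4l^2$ with QID $q2$. Let $v$ occur $2l$ times and every other value once. Every arrangement is $l$-eligible. Let $X$ count $v$ in $q1$.

Fix a release $O$ that has positive probability on some table with $X=2l$. By (F2), every group meeting $q1$ also meets $q2$, and these groups have total size at least $2lm$. Thus $O$ has loss at least $2lm$.

(a) By $m$-confidentiality, $\mathbb E[X\mid O]\le2l/m$. So $O$ has positive probability on some table $T'$ with $X\le2l/m\le l$.

In $T'$, group the $X$ holders of $v$ in $q1$ with $(l-1)X$ members of $q2$ who do not hold $v$. The rest of $q1$ consists of at least $l$ distinct values. The rest of $q2$ has at least $3l^2$ members, of whom at most $2l$ hold $v$. These sets form an $l$-diverse partition, so $\mathrm{OPT}_l(T')\le lX\le2l^2/m$. A sure ratio $\alpha$ must therefore satisfy $2lm\le\alpha\cdot2l^2/m$.

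(b) Every group of $O$ contains at least as many members of $q2$ as of $q1$. Swapping values within groups thus gives a table consistent with $O$ in which $X=0$. This table has $\mathrm{OPT}_l=0$, yet it produces $O$ with positive probability. □

**PROOF OF LEMMA 2.** The definition of $L$ gives $L\ge\max\{c(R),b\}$. In particular,
$$k\le\delta N,\qquad N\ge L\ge\delta^{-3}. \tag{3}$$

(a) If Step 3 is reached, then $\tau\le\delta/4$. A common value has $n_v>\delta\eta n\ge4L$. Hence $c_v(R)\le\mu_v\le n_v$ for every value, and Step 4 is feasible.

For rare $v$, put $\lambda_v=\tau n_v\le\delta L$. In one attempt, $c_v(R)+B_v$ stochastically dominates $Y\sim\mathrm{Bin}(n_v,\tau)$. Since $\min\{L,y\}\ge y-y^2/(4L)$ and $1\le\delta L$,
$$\mathbb E\mu_v\ge\lambda_v-\frac{\lambda_v(\lambda_v+1)}{4L}\ge(1-\delta/2)\lambda_v.$$
Also $\mathbb E\mu_v\le c_v(R)+\lambda_v$. By (3), the sum $S=\sum_{v\text{ rare}}\mu_v$ satisfies $|\mathbb ES-\tau n_{\rm rare}|\le\delta N$.

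Each rare $\mu_v$ is a 1-Lipschitz function of $B_v$, so $\mathrm{Var}(S)\le\sum_v\lambda_v\le N$. By Chebyshev's inequality and (3), an attempt fails with probability at most $1/(\delta^2N)\le\delta$.

(b) If DILUTE returns in Step 2, then $K\setminus R=H$ and $f(H)\le\eta/(1-\delta)\le\theta$.

Otherwise every common value has $\mu_v=L\ge\tau n_v$, because $n_v\le\eta n$. There are at most $1/(\delta\eta)$ common values. The acceptance condition gives
$$(1-2\delta)N\le|K|\le N/\delta+(1+2\delta)N\le2N/\delta\le n/2.$$
Since $c(K)\le L$, (3) and (1) yield
$$f(K\setminus R)\le\frac{L}{(1-3\delta)N}=\frac{\eta}{1-3\delta}\le\theta.$$
Also $f(G\setminus K)\le\eta n/(n/2)=2\eta$.

(c) In both cases $|K|\le4N/\delta\le4lL/\delta$. We always have $L\le k+b\le2k\delta^{-3}$, which gives the first bound.

If $f(R)>\theta$, then $\eta k<c(R)$, so $\max\{c(R),b\}\le c(R)\delta^{-3}+1$. Since $\mathbb EZ=1/\delta-1$, we get $\mathbb EL\le2c(R)\delta^{-3}$. This gives the second bound. □

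**PROOF OF LEMMA 3.** Fix $L$, $\mu$, and the values on $R\setminus\{i\}$, with positive joint probability. Let $x_u\le L$ be the count of $u$ on $R\setminus\{i\}$. By Bayes' rule, the posterior of $s_i=u$ is proportional to the product of four factors.

1. The prior weight $n_u-x_u$.
2. The probability of $L$. This is zero if $x_u=L$. Otherwise it is a constant times $(1-\delta)^{-\max\{c(R),b\}}$, also when $L=k+b$. As $u$ varies, $c(R)$ varies by at most one.
3. The probability that one attempt produces $\mu$.
4. The reciprocal of the probability that an attempt succeeds. By Lemma 2(a), this lies in $[1,1/(1-\delta)]$.

The last two factors are absent if DILUTE returns in Step 2.

Let $r_u$ be the product of factors 1 and 3, up to a constant independent of $u$, and set $r_u=0$ if $x_u=L$. Where they are nonzero, factors 2 and 4 each vary by a factor of at most $1/(1-\delta)$. The posterior of $v$ is therefore at most
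$$\frac{r_v}{(1-\delta)^2\sum_ur_u}.$$
By (1), it suffices to choose the normalization so that
$$r_u\le(1+\delta)\eta n\quad\text{for all }u,\qquad\sum_ur_u\ge(1-4\delta)n. \tag{4}$$

At most $k/L$ values have $x_u=L$. Since $L\ge\eta k/\delta$,
$$\sum_{u:\,x_u=L}n_u\le(k/L)\eta n\le\delta n. \tag{5}$$

*Return in Step 2.* Take $r_u=n_u-x_u$ when $x_u<L$. Then $r_u\le\eta n$, and (5) gives $\sum_ur_u\ge n-k-\delta n\ge(1-2\delta)n$. So (4) holds.

*Return in Step 4.* For rare $u$, let
$$p_u(x)=\Pr\big[\min\{L,\ x+\mathrm{Bin}(n_u-x,\tau)\}=\mu_u\big].$$
We have $p_u(x_u)>0$, because $x_u\le\mu_u\le\min\{L,n_u\}$ and $0<\tau<1$. Normalize by $\prod_{u\text{ rare}}p_u(x_u)$. A common value with $x_u<L$ then has $r_u=n_u-x_u\le\eta n$.

For a rare value with $x_u<\min\{L,n_u\}$, let $Y\sim\mathrm{Bin}(n_u-x_u,\tau)$. The identity
$$h\Pr[\mathrm{Bin}(h-1,\tau)=y-1]=\frac y\tau\Pr[\mathrm{Bin}(h,\tau)=y]$$
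gives
$$r_u=(n_u-x_u)\frac{p_u(x_u+1)}{p_u(x_u)}=\frac1\tau\,\mathbb E\big[Y\ \big|\ \min\{L,x_u+Y\}=\mu_u\big].$$

If $\mu_u<L$, the conditional mean equals $\mu_u-x_u$. If $\mu_u=L$, the condition is $Y\ge L-x_u$. The trials after the $(L-x_u)$th success are then unconstrained, so the conditional mean lies between $L-x_u$ and $L-x_u+\tau n_u$. Since $\tau n_u\le\delta L$, in either case
$$\frac{\mu_u-x_u}{\tau}\le r_u\le\frac{(1+\delta)L}{\tau}=(1+\delta)\eta n.$$
These bounds also hold if $x_u=\min\{L,n_u\}$, since then $r_u=0$ and $\mu_u=x_u$.

Finally, (5), the acceptance condition, and (3) give
$$\sum_ur_u\ge(n-n_{\rm rare}-\delta n)+\frac{\tau n_{\rm rare}-2\delta N}{\tau}-\frac k\tau\ge(1-4\delta)n.$$
This proves (4). □

**PROOF OF THEOREM 3.** We prove the following by induction on $|G|$. If a fixed multiset with $f(G)\le1/m$ is arranged uniformly on $G$, then every credibility given the output of SPLIT$(G)$ is at most $1/m$.

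By (F1), we may reveal which step is taken. The decision in Step 1 and the sets $R,H$ do not depend on the arrangement. Fix $i$ and $v$, and write $n=|G|$ and $n_v=c_v(G)$.

*Case 1: Step 1 publishes $G$.* The arrangement remains uniform, so the credibility is at most $f(G)\le1/m$.

*Case 2: Step 3 splits $G$.* Reveal the multisets on $R$ and $H$. They determine the outcome of the test, and given them the two arrangements are independent and uniform. Both parts have $f\le\theta\le1/m$. The recursive calls use independent coins, so the induction hypothesis applies.

*Case 3: Step 4 publishes $G$.* The adversary learns only the event $E$ that the test failed. Let $P\in\{R,H\}$ contain $i$. The event $E$ contains $\{f(P)>\theta\}$ and is invariant under permutations of $P$.

Before conditioning on $E$, we have $\Pr[s_i=v]=n_v/n\le\theta$. If $x>\theta|P|$ other members of $P$ hold $v$, the conditional probability is
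$$\frac{n_v-x}{n-|P|+1}\le\frac{\theta(n-|P|)}{n-|P|+1}\le\theta.$$
Lemma 1 and (1) bound the credibility by $\kappa\theta\le1/m$.

*Case 4: Step 5 is taken.* Let $D=K\setminus R$. The variables $L,\mu$ are generated from counts alone. Given $L$, $\mu$, and the values on $R$, all compatible pairs of an arrangement on $H$ and a set $D$ are equally likely. Consequently:

- $D$ is a uniform subset of $H$ of size $\sum_u\mu_u-k$;
- given $D$, the arrangements on $D$ and $G\setminus K$ are independent and uniform, with counts $\mu_u-c_u(R)$ and $n_u-\mu_u$, respectively.

If $i\in H$, reveal $L$, $\mu$, $D$, and the values on $R$. For $i\in D$, the credibility is at most $f(D)\le\theta$ by Lemma 2(b). For $i\in G\setminus K$, the induction hypothesis applies, because $f(G\setminus K)\le2\eta\le1/m$.

If $i\in R$, reveal $L$ and $\mu$. The output is determined by $\mu$, $D$, the arrangement on $G\setminus K$, and fresh coins. By the description above, their joint law given $L,\mu$ does not depend on the values on $R$. The credibility therefore equals
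$$\Pr[s_i=v\mid L,\ \mu,\ f(R)>\theta]$$
in the experiment of Lemma 3.

In that experiment, the values on $R$ are exchangeable given $L,\mu$. Lemma 3 supplies condition 2 of Lemma 1, and condition 1 follows by averaging. So the credibility is at most $\kappa\theta\le1/m$. □

**PROOF OF THEOREM 4.** Fix $T$ and an optimal $l$-diverse partition $\Pi^*$. Below, $w$ ranges over the integer powers of $\Gamma$. Let $U_w$ be the union of the groups of $\Pi^*$ of level at least $w$. Let $M_w$ be the number of individuals published by calls SPLIT$(G)$ with $\mathrm{level}(G)=w$, and put $M_{>w}=\sum_{w'>w}M_{w'}$.

*Charging a group to a witness.* A call is *paying* if it has positive level and publishes a group. Its *witness* $W$ is $G$ in Step 1, a part that failed the test in Step 4, and $R$ in Step 5.

Put $\Delta(W)=l\,c(W)-|W|$. Since $f(W)>\eta=(1+\delta)/l$,
$$\Delta(W)\ge\frac\delta2\,l\,c(W)\ge\frac\delta2|W|. \tag{6}$$
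In Steps 1 and 4, the published group has size at most $|W|/\delta\le2\Delta(W)/\delta^2$. In Step 5, Lemma 2(c) and (6) bound its expected size, given the earlier coins, by $A\Delta(W)$. Hence
$$\mathbb EM_w\le A\cdot\mathbb E\sum_{W\text{ at level }w}\Delta(W), \tag{7}$$
where the sum is over the witnesses of the paying calls of level $w$.

*Witnesses at one level occupy different cells.* Suppose that a $w$-cell $C$ meets the set $G$ of a call of level $w$. We claim that every member of $C\setminus G$ is published by a call of level greater than $w$.

Consider an ancestor call, whose level is some $w'\ge w$. Its Step 3 does not separate members of $C$, because $C$ lies in one $w'$-cell. Its Step 5 publishes every member that it removes. In that case $G$ lies in one $w'$-cell, so $w'>w$. This proves the claim.

The child of a Step 5 call has a lower level. Two paying calls of level $w$ therefore have disjoint sets, and all their members are published at levels at most $w$. By the claim, they cannot meet the same $w$-cell.

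*Charging witnesses to $\Pi^*$.* For a witness $W$ of a call of level $w$, let $\overline W$ be the union of the $w$-cells that meet $W$. These sets are disjoint for different witnesses at level $w$. Also $\overline W\cap G=W$, so every member of $\overline W\setminus W$ is published at a level above $w$.

Every group of $\Pi^*$ outside $U_w$ lies in one $w$-cell. Thus $\overline W\setminus U_w$ is a union of $l$-diverse groups. For every $v$,
$$l\,c_v(W)\le l\,c_v(\overline W\setminus U_w)+l\,c_v(\overline W\cap U_w)\le|\overline W|+l\,c_v(\overline W\cap U_w). \tag{8}$$
It follows that $\Delta(W)\le l|\overline W\cap U_w|+|\overline W\setminus W|$. Summing over the witnesses gives
$$\sum_{W\text{ at level }w}\Delta(W)\le l|U_w|+M_{>w}. \tag{9}$$

*(a)* Let $\Phi=\sum_ww\,\mathbb EM_w$, which is finite. Summing geometric series and using (2), we obtain
$$\sum_ww\,\mathbb EM_{>w}=\frac{\Phi}{\Gamma-1},$$
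$$\sum_ww|U_w|\le2\sum_{G\in\Pi^*}|G|\,\mathrm{level}(G)\le2\Gamma\,\mathrm{OPT}_l(T).$$
By (7), (9), and $\Gamma-1=2A$,
$$\Phi\le2A\Gamma l\,\mathrm{OPT}_l(T)+\Phi/2.$$
So $\Phi\le4A\Gamma l\,\mathrm{OPT}_l(T)$. By (2), the expected loss is at most $d\Phi$.

*(b)* Under suppression, the only positive level is 1. Put $U=U_1$, so that $|U|\le\mathrm{OPT}_l(T)$. By (9), the paying calls that use Steps 1 and 4 publish at most $2l|U|/\delta^2$ individuals.

No call has level above 1. Each call of level 1 therefore consists of whole cells, which are consecutive in the order used by the first call. If Step 5 is ever used, list the pairs on which it is used from left to right as $(R_1,H_1),\dots,(R_t,H_t)$.

Each $H_j$ is a single cell, and every cell to its right is at least as large. Hence
$$|R_{j+1}|\ge|H_j|\ge\frac{1-\delta}{\delta}|R_j|\ge2|R_j|,$$
and $\sum_j|R_j|\le2|R_t|$.

The set $U$ is a union of $l$-diverse groups, so $l\,c_v(U)\le|U|$ for every $v$. Applying (8) with $W=\overline W=R_t$ gives $\Delta(R_t)\le|U|$. By (6), $|R_t|\le2|U|/\delta$. By Lemma 2(c), the Step 5 calls publish at most
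$$\frac{8l}{\delta^4}\sum_j|R_j|\le\frac{32\,l|U|}{\delta^5}$$
individuals on every run.

In total, paying calls publish at most $34l|U|/\delta^5$ individuals. Each contributes at most $d$ to the loss. □

**PROOF OF THEOREM 5.** Suppose that $T$ is $m$-eligible but not $l$-eligible. The test at the root then fails for every arrangement, so the credibility is at most $f(T)\le1/m$.

If $T$ is $l$-eligible, every nonempty group that the algorithm visits is $l$-diverse. Put $\theta=1/l$ and argue by induction on the taxonomy. Cases 1, 2, and 3 of the proof of Theorem 3 apply to a leaf, a successful test, and a failed test, respectively, and they hold for any number of parts. They bound the credibility by $\kappa/l\le1/m$.

For optimality, suppose that some $l$-diverse cut passes strictly below a node at which the algorithm stops. Every nonempty child group of that node is then a union of $l$-diverse groups, so the test would have succeeded. The output therefore refines every $l$-diverse cut. Since costs do not decrease toward the root, it has the least loss. □
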